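# Solving Separable Convex Totally Unimodular Problems with O(m log(mU)) Evaluations, and in Nearly Linear Time on Networks of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we minimize a separable convex function of m integer variables in [0, U] over a feasible, totally unimodular system of equations. The costs are arbitrary real-valued convex functions, available only through evaluation. We give a deterministic algorithm that finds an exact optimum with O(m log(mU)) evaluations, where proximity scaling uses O(m² log U). The new bound is optimal up to a constant factor whenever U is at least a fixed positive power of m. For convex cost flow on a network given with a tree decomposition of width w, the algorithm takes O(w³ m log³ m log(mU)) operations on real numbers. In particular, it solves n-period lot sizing with convex production, inventory and backorder costs in O(n log³ n log(nU)) operations for any fixed number of products, improving on O(n² log U). None of these bounds depends on the values of the costs.

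## 1. Introduction

In this paper, we consider production planning without set up costs when the remaining costs are convex. Overtime, rented storage and a growing backlog all make each additional unit more expensive than the last. With n periods and linear costs, Ahuja and Hochbaum [2008] solve capacitated lot sizing with backorders in O(n log n) time. When production, inventory and backorder costs are all convex, their bound becomes O(n² log U) for one product and O((nK)² log U) for K products, where U is the total demand. A similar factor of n separates convex from linear costs in the general theory. We show that this factor can be removed from the number of evaluations for every totally unimodular system, and from the running time, up to logarithms, for every network of bounded treewidth.

The problem is

$$\text{minimize } F(x)=\sum_{i=1}^m f_i(x_i)\quad\text{subject to } Ax=b,\ \ x_i\in\{0,1,\dots,u_i\}. \tag{1}$$

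The matrix A is totally unimodular, b is integral, 1 ≤ u_i ≤ U, and each f_i is convex and real-valued. We assume that m ≥ 2, that (1) is feasible, and that A has O(m) rows. When A is a node-arc incidence matrix, (1) is the convex cost flow problem.

An *evaluation* returns one value f_i(j) at an integer j. We measure time by counting evaluations, comparisons, arithmetic operations, square roots, and roundings of numbers in [0, U]. We do not analyze bit lengths.

The methods known to us whose bounds are independent of the cost values are quadratic in m, except on special structures. Capacity scaling (Minoux [1986]) makes O(m log U) augmentations, each possibly along a long path. Proximity scaling (Hochbaum and Shanthikumar [1990]) solves (1) through O(log U) linear programs, each built from O(m²) evaluations. Nearly linear bounds are known for resource allocation with simple, nested or tree constraints (Frederickson and Johnson [1982], Hochbaum [1994], Vidal et al. [2019]), and for linear costs on series-parallel networks (Booth and Tarjan [1993]).

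A second line of work lets the bounds depend on the cost values. It includes almost linear time flow algorithms (Chen et al. [2022]), nearly linear time algorithms for small treewidth (Dong et al. [2021], Dong and Ye [2024]), and a nearly linear number of subgradient calls for decomposable functions (Dong et al. [2022]). These bounds contain the logarithm of the ratio between the range of the objective and the required accuracy. For an exact solution of (1), that ratio is not bounded by any function of m and U.

Our main contribution is an exact algorithm for (1) that uses O(m log(mU)) evaluations (Theorem 1), against a lower bound of Ω(m log U) (Theorem 2). On systems with a balanced decomposition of bounded width, its total running time is nearly linear (Theorem 3). This covers networks of bounded treewidth, and hence lot sizing with any fixed number of products or stocking points (Theorem 4).

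Several ingredients come from earlier work. We use exponential densities, as in simulated annealing and the entropic barrier (Kalai and Vempala [2006], Bubeck and Eldan [2015]). We take one density per variable, as in Barvinok and Hartigan [2010]. Dong et al. [2022] also keep a separate model of each function and query it only when needed. Fixing variables by proximity goes back to Tardos [1986], and lazy updates over a nested dissection (Lipton et al. [1979]) appear in Dong et al. [2021]. The new ingredient is a potential that deliberately overcharges every postponed update. Performing the update refunds the overcharge, and the total refund is O(m log(mU)) whatever the costs are.

## 2. Tracking One Variable with O(1) Evaluations

We extend each f_i to [0, u_i] by linear interpolation. Then F is affine on every unit cell, and total unimodularity makes the feasible part of each cell an integral polytope. An integer optimum of (1) is therefore optimal among all real feasible points. We fix one such optimum x*, which is used only in the analysis.

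The algorithm maintains a multiplier β ≥ 0 for the cost and a vector y of multipliers for the rows of A. Let $p=A^{T}y$. To variable i we associate the probability density

$$q_i(x)\ \propto\ \exp\big(p_ix-\beta f_i(x)\big),\qquad 0\le x\le u_i,$$

and the quantity $H_i=-\ln q_i(x_i^*)$. For the rest of this section we drop the index i.

The density q is log-concave. If X has a log-concave density with mean μ and standard deviation σ, then the following hold (Lovász and Vempala [2007], Section 5):

(L1) The density is at most 1/σ everywhere.

(L2) Each of the events X ≥ μ and X ≤ μ has probability at least 1/e.

(L3) For every r ≥ 0, the event |X − μ| > rσ has probability at most $e^{1-r}$.

By (L1), (L2) and Chebyshev's inequality, the interval [μ + σ/6, μ + 4σ] has probability at least 1/e − 1/6 − 1/16 > 1/8. The density therefore exceeds 1/(32σ) somewhere in this interval. The same is true to the left of μ, so unimodality gives:

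(L4) The density is at least 1/(32σ) on [μ − σ/6, μ + σ/6].

**Records.** From time to time the algorithm *refreshes* the variable. It stores the current values $\bar\beta$ and $\bar p$, and we write $\bar q$ and $\bar H$ for q and H at that moment. It also computes a *center* z and a *width* s such that

$$|z-\mu|\le\delta s,\qquad \sigma/2\le s\le\sigma, \tag{2}$$

where μ and σ belong to $\bar q$ and δ ≤ 1 is a constant.

Put ξ = (x − z)/s, and let E denote expectation under $\bar q$. By (L1), the density of ξ is at most 1. Together with (L3), this gives

$$E|\xi|\ge \tfrac14,\qquad E\big[(1+\xi^2)e^{|\xi|/4}\big]\le C \tag{3}$$

for an absolute constant C ≥ 1 that does not depend on δ. We now set

$$\rho=\tfrac1{24},\qquad M=2C+2,\qquad \theta=\frac{\rho}{M+1},\qquad \delta=\frac{\theta}{8}.$$

Note that θ ≤ 1/(16C).

The *bracket* is the interval [z − ρs, z + ρs]. By (L4), it lies in [0, u] and has probability at least ρ/32. Let ℓ be the affine function that agrees with f at both ends of the bracket, and let c be its slope. Put g = f − ℓ and h = −g(z) ≥ 0. The *record* of the variable is $(\bar\beta,\bar p,z,s,c,h)$.

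Convexity gives −2h ≤ g ≤ 0 on the bracket, and g ≥ h(|ξ|/ρ − 1) outside it. Consequently,

$$g(x)\ge h\,(|\xi|/\rho-3)\quad\text{for all }x\in[0,u]. \tag{4}$$

**The potential of a variable.** The multipliers continue to move after a refresh, and β never decreases. We measure their movement by

$$\tau=\beta-\bar\beta,\qquad t=s\,(p-\bar p-c\tau),\qquad a=\tau h/\rho .$$

We call t the *tilt* and a the *age*. The algorithm will always keep |t| ≤ θ and a ≤ θ. The variable is *due* if |t| ≥ θ/2 or a = θ.

The current density is $q=\bar q\,\varphi/E\varphi$, where $\varphi=\exp(t\xi-\tau g)$. Writing $\xi^*=(x^*-z)/s$, we have

$$H=\bar H+\tau g(x^*)-t\xi^*+\ln E\varphi .$$

The *potential* of the variable replaces the last term by a quadratic:

$$P=\bar H+\tau g(x^*)-t\xi^*+Mt^2/2. \tag{5}$$

A refresh changes the potential from P to H, so we need a lower bound on P − H.

By (4), $\varphi\le e^{3\rho a}e^{v}$, where v = tξ − a|ξ|. We have |v| ≤ |ξ|/4 and $e^v\le1+v+v^2e^{|v|}/2$. Hence (2) and (3) give

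$$\ln E\varphi\ \le\ 3\rho a+\delta\theta-\frac a4+C(t^2+a^2)\ \le\ \frac{\theta^2}{8}-\frac a{16}+Ct^2 .$$

It follows that

$$P-H\ \ge\ t^2+\frac a{16}-\frac{\theta^2}{8}.$$

The right side is always at least −1, and it is at least θ²/8 when the variable is due.

**The cost of a refresh.** We have $\varphi\le2e^{\theta|\xi|}$ everywhere and φ ≥ 1/2 on the bracket. Thus Eφ ≥ ρ/64 and

$$q\le(128/\rho)\,e^{\theta|\xi|}\,\bar q .$$

By (3), the second moment of ξ under q is at most 128C/ρ. By the Cauchy–Schwarz inequality, an interval of length ηs has q-probability at most $(128/\rho)\sqrt{C\eta}$. On the other hand, Chebyshev's inequality puts probability 3/4 within two standard deviations of the mean. So, for an absolute constant C₁, the mean of q is within C₁s of z, and its standard deviation lies in [s/C₁, C₁s].

In the coordinate ξ, the density q is therefore unimodal, uniformly bounded by (L1), and has uniformly exponential tails by (L3). Riemann sums of constant mesh over a window of constant length then give its mean and variance to any prescribed constant accuracy. The unknown normalizing factor cancels in these ratios. Once the largest exponent on the grid is subtracted, each exponential is needed only to constant absolute accuracy, which takes O(1) operations. We thus obtain a new center and width satisfying (2). Three further values of f give c and h.

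The following lemma collects these observations.

**Lemma 1.** *Suppose that |t| ≤ θ and a ≤ θ. Then P ≥ H − 1, the standard deviation of q is at least s/C₁, and a refresh takes O(1) evaluations and operations. If the variable is due, the refresh lowers its potential by at least θ²/8.*

## 3. Solving Totally Unimodular Problems with O(m log(mU)) Evaluations

We start with β = 0 and y = 0. Each density is then uniform, so we may take z_i = u_i/2 and s_i = u_i/4. The total potential $\Phi=\sum_iP_i$ is initially at most m ln U.

Let ε = ε₀/(mU)², where ε₀ is a small absolute constant. When a refresh produces s_i < ε, we *fix* variable i. This means that we round z_i to the nearest integer, set s_i = 0, and leave P_i unchanged from then on. A fixed variable has zero tilt and is never due. We show below that its value is $x_i^*$. The other variables are *free*.

The *trial solution* x is defined by

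$$x_i=z_i+Ms_it_i. \tag{6}$$

Between refreshes, x is an affine function of (β, y). Each free x_i lies in its bracket, because Mθ ≤ ρ.

```
algorithm convex-pricing;
begin
    β := 0; y := 0; create the initial records;
    repeat
    begin
        find y' at which the trial solution satisfies Ax = b;
        move y toward y', halting if a variable becomes due;
        if no variable is due then
        begin
            find d minimizing Σ_i s_i² ((Aᵀd)_i − c_i)²;
            consider the ray (β + γ, y + γd), γ ≥ 0;
            if no variable becomes due on the ray then return x;
            advance along the ray until a variable becomes due;
        end;
        refresh each due variable, and fix it if its width is below ε;
    end;
end;
```

**The potential never increases.** Suppose that all variables fixed so far have their correct values. For a free variable, (5) and (6) give $\partial P_i/\partial t_i=(x_i-x_i^*)/s_i$. Therefore

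$$dP_i=g_i(x_i^*)\,d\beta+(x_i-x_i^*)(dp_i-c_i\,d\beta)=(x_i-x_i^*)\,dp_i+\big(f_i(x_i^*)-\ell_i(x_i)\big)\,d\beta .$$

Summing and using Ax* = b, we obtain

$$d\Phi=(Ax-b)^{T}dy+\sum_{i\text{ free}}\big(f_i(x_i^*)-\ell_i(x_i)\big)\,d\beta. \tag{7}$$

For fixed β and fixed records, (5) shows that Φ is a convex quadratic function of y that is bounded below. It therefore has a minimizer, and by (7) its minimizers are exactly the points where Ax = b. So y′ exists, and moving toward it does not increase Φ.

Along the ray, x_i changes at the rate $Ms_i^2((A^Td)_i-c_i)$. The normal equations for d say that Ax does not change, so x stays feasible. Since ℓ_i ≥ f_i on the bracket, (7) gives

$$d\Phi/d\beta\le F(x^*)-F(x)\le0. \tag{8}$$

Finally, each refresh lowers Φ by at least θ²/8, by Lemma 1.

**Variables are fixed correctly.** A free variable has s_i ≥ ε. Lemma 1 and (L1) give H_i ≥ ln(ε/C₁), and so

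$$P_i\ge\ln(\varepsilon/C_1)-1. \tag{9}$$

This bound also holds when the variable is fixed, and hence afterwards.

Now suppose that a refresh produces s_i < ε. Let μ and σ be the mean and standard deviation of q_i, so that ε/C₁ ≤ σ ≤ 2ε. At this moment P_i = H_i. Since Φ ≤ m ln U and the other variables satisfy (9), we have H_i = O(m log(U/ε)).

Put $r=|x_i^*-\mu|/\sigma$, and suppose that r > 6. Between μ and $x_i^*$, unimodality and (L4) make the density at least $\min\{1/(32\sigma),\,q_i(x_i^*)\}$. Applying (L3) to the part of this interval within σ of $x_i^*$ gives

$$\min\{1/32,\ \sigma q_i(x_i^*)\}\le e^{2-r}<1/32 .$$

Hence r ≤ 2 + H_i − ln σ. Whether or not r > 6, we conclude that

$$|x_i^*-z_i|\le\sigma(r+1)=O\big(\varepsilon m\log(U/\varepsilon)\big).$$

This is less than 1/2 when ε₀ is small enough, so rounding z_i gives $x_i^*$. By induction, every fixing is correct and Φ never increases.

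By (9), Φ can fall by only O(m log(mU)) in total. This bounds the number of refreshes. It also bounds the number of iterations, since every iteration but the last contains a refresh.

**The returned solution is optimal.** If no variable becomes due on the ray, then every free variable has h_i = 0 and $(A^Td)_i=c_i$. By (4), f_i ≥ ℓ_i everywhere, with equality on the bracket. Hence

$$F(x^*)-F(x)\ \ge\ \sum_{i\text{ free}}c_i(x_i^*-x_i)=d^{T}A(x^*-x)=0 .$$

The optimum x may be fractional. In that case, let Q be the polytope of feasible points x′ with ⌊x_i⌋ ≤ x′_i ≤ ⌈x_i⌉ for all i. The function F is affine on Q, and it attains its minimum at x, which is in the relative interior of Q. So every point of Q is optimal.

We run the algorithm once more, on Q, with the objective $\sum_i2^ix'_i$ and with the integral coordinates fixed from the start. By total unimodularity, every edge of Q is parallel to a vector with entries 0 and ±1. The new objective is not constant in any such direction, so its minimizer is a unique vertex. The second run returns this vertex, which is integral.

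Each iteration solves two linear systems in O(m³) time. We have thus established the following result.

**Theorem 1.** *Every feasible instance of (1), with A totally unimodular and arbitrary real-valued convex costs, can be solved exactly and deterministically with O(m log(mU)) evaluations and O(m⁴ log(mU)) other operations.*

We next show that the number of evaluations cannot be much smaller. Logarithmic lower bounds for resource allocation are due to Hochbaum [1994]. We give a short adversary argument for the present model.

Consider one unconstrained variable. The adversary keeps a convex function whose integer minimizers form an interval I, initially {0, …, U}. No point of I has been evaluated, and all second differences are positive except at interior points of I. Evaluations outside I are answered with the current value.

Suppose that a point j ∈ I is evaluated while |I| ≥ 2. The adversary takes the larger part I′ of I − {j} and adds η·dist(x, I′)² to the value at each x ∈ I. It then answers and replaces I by I′. For small η > 0, this preserves all earlier answers and all the stated properties.

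After k evaluations, |I| + 1 ≥ (U + 2)/2^k. As long as |I| ≥ 2, the same modification can refute any proposed optimum. So at least log₂U − 1 evaluations are needed.

The adversary can treat many independent variables in this way at once. They arise in lot sizing when the periods are grouped in pairs, with demand U in the second period of each pair and no inventory or backorder capacity between pairs. This gives the next theorem.

**Theorem 2.** *Every deterministic algorithm needs Ω(m log U) evaluations on some instance of (1), and Ω(n log U) evaluations on some n-period, single-product lot sizing problem with convex costs.*

## 4. The O(w³ m log³ m log(mU)) Implementation

A single move of the algorithm may change all m tilts. We now postpone these changes along a tree. As in Section 2, each postponed change is charged to the potential, and the refund pays for carrying it out.

### 4.1 The Decomposition Tree

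Consider a rooted tree whose leaves are the columns of A and whose nodes have at most two children. A row is *inner* to a non-leaf node v if all its nonzero entries are in columns below v. A leaf has no inner rows. The *boundary* ∂v consists of the rows that have a nonzero entry below v but are not inner to v. We discard zero rows.

The tree is a *balanced decomposition of width w* if its depth D is O(log m) and |∂v| ≤ w for every v. By inserting nodes with one child, we may assume that every leaf has depth D. The tree then has O(mD) nodes.

Let R(v) be the set of rows that are inner to v but not to a child of v. Each such row is in the boundary of a child, so |R(v)| ≤ 2w.

Each non-leaf node is either *open* or *closed*, and all non-leaf descendants of a closed node are closed. We refresh a variable only when all its ancestors are open. For a closed node v, let T_v be the vector of changes in the tilts below v since v was last closed. We replace the potential and the trial solution by

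$$\Psi=\Phi+\frac1{2D}\sum_{v\text{ closed}}\|T_v\|_2^2,\qquad x_i=z_i+s_i\Big(Mt_i+\frac1D\sum_{v\text{ closed, above }i}T_v(i)\Big). \tag{10}$$

We again have $\partial\Psi/\partial t_i=(x_i-x_i^*)/s_i$ for every free variable. Therefore (7) holds with Ψ in place of Φ. Closing a node leaves Ψ unchanged, and opening v lowers Ψ by $\|T_v\|_2^2/(2D)$.

**Multipliers inside a closed node.** Let Δ be a change in β and in the multipliers of ∂v. While v is closed, the multipliers of its inner rows follow Δ so as to minimize $\sum_{i\text{ below }v}(\Delta t_i)^2$. We call this the *least squares extension*, and we denote the minimum by N_v(Δ). For a leaf i, we put $N_i(\Delta)=(\Delta t_i)^2$.

The function N_v is a positive semidefinite quadratic form in at most w + 1 variables. To compute it, we add the forms of the children and minimize over the multipliers of R(v). Gaussian elimination does this in O(w³) time. It also gives a linear map L_v from Δ to a minimizing change on R(v), with zero pivots skipped.

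The extension is obtained by applying these maps from v downward, so it is linear in Δ. If Δ is the total change since v was closed, then

$$\|T_v\|_2^2=N_v(\Delta).$$

The first-order conditions of the minimization give

$$\sum_{i\text{ below }v}A_{ri}\,s_i\,T_v(i)=\begin{cases}0,& r\text{ inner to }v,\\[2pt] \tfrac12\,\partial N_v(\Delta)/\partial\Delta_r,& r\in\partial v.\end{cases} \tag{11}$$

**Row sums of a closed node.** For i below v, let $x_i^v$ be given by (10) with the sum restricted to v and its descendants. When all proper ancestors of v are open, $x^v$ agrees with x.

We close v only when $x^v$ satisfies every inner row of v. While v stays closed, $x_i^v$ changes by $(M+k/D)s_iT_v(i)$, where k is the height of v. The factor M + k/D is the same for all leaves below v. By (11), the inner rows therefore remain satisfied, and the change in each boundary row sum can be read from N_v.

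When we close v, we store N_v, L_v, the current β, the multipliers of ∂v and R(v), and the row sums of $x^v$ on ∂v. Given the later values of β and of the multipliers of ∂v, we can then compute the following in O(w²) time:

- the norm of T_v;
- the row sums of $x^v$ on ∂v;
- the multipliers of R(v).

For an open node v, the multipliers of R(v) are kept explicitly.

### 4.2 The Algorithm

A leaf is due as defined in Section 2. A non-leaf node is *due* if it is open, or if it is closed and $\|T_v\|_2\ge\theta/(2D)$. The *deadline* of a free variable is the value $\bar\beta+\theta\rho/h$ of β at which its age reaches θ, and it is infinite if h = 0. We keep the deadlines in a heap.

```
procedure Settle(v);
begin
    if v is closed then open v;
    repeat
        for each due child v' of v do
            if v' is a leaf then refresh it, and fix it if its width is below ε
            else Settle(v');
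        find multipliers for R(v) at which x satisfies the rows of R(v);
        move toward them, halting if a child of v becomes due;
    until x satisfies the rows of R(v) and no child of v is due;
    close v;
end;

algorithm tree-convex-pricing;
begin
    β := 0; y := 0; create the initial records; open all non-leaf nodes;
    repeat
    begin
        Settle(root);
        if N_root = 0 and all deadlines are infinite then return x;
        increase β until the root is due or a deadline is reached;
        if a deadline is reached then
            open all ancestors of that variable, from the root down;
    end;
end;
```

**Tilts stay small.** We claim that a closed node v at depth j satisfies

$$\|T_v\|_2\le(j+1)\,\theta/(2D).$$

The root satisfies this because every increase of β halts when the root becomes due. Now let v have parent v′. While v′ is open, the tilts below the closed node v move only when v is not due, and the move halts when it becomes due. When v′ is closed, v is not due. From then on, T_v changes by a subvector of $T_{v'}$. The claim follows by induction on j.

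The same argument at a leaf gives |t_i| ≤ θ/2 + Dθ/(2D) = θ. The deadlines ensure that a_i ≤ θ. Thus Lemma 1 applies. Moreover, (10) gives |x_i − z_i| ≤ (M + 1)θs_i = ρs_i, so every free x_i lies in its bracket.

**The potential never increases.** During a move in Settle(v), the node v and all its ancestors are open, and each child is closed or a leaf. The multipliers change only on R(v) and on the inner rows of the children, and the latter rows are satisfied by x. By (7), the gradient of Ψ with respect to the multipliers of R(v) is therefore Ax − b restricted to R(v).

As a function of these multipliers, Ψ is a convex quadratic that is bounded below. So the target of the move exists and minimizes Ψ, and the move does not increase Ψ. When Settle(v) ends, every inner row of v is satisfied, as closing requires.

The multiplier β increases only while the root is closed. All rows are inner to the root, so x is then feasible and (8) holds for Ψ. Openings, closings and refreshes do not increase Ψ either.

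We therefore have Φ ≤ Ψ ≤ m ln U throughout. The argument of Section 3 now shows, without change, that every variable is fixed correctly. It also shows that Ψ falls by O(m log(mU)) in total.

**The returned solution is optimal.** If N_root = 0, then some d satisfies $(A^Td)_i=c_i$ for all free i. If all deadlines are infinite, then h_i = 0 for all free i. As in Section 3, x is optimal, and a second run on the same tree makes it integral.

### 4.3 Complexity Analysis

Each refresh lowers Ψ by at least θ²/8. So there are O(m log(mU)) refreshes, evaluations and heap operations.

A call of Settle on a closed node occurs only when that node is due. Opening the node lowers Ψ by at least θ²/(8D³), so there are O(mD³ log(mU)) such calls. A call on an open node occurs O(mD) times at the start, and D times for each deadline reached. Each deadline reached leads to a refresh. Hence the total number of calls is O(mD³ log(mU)).

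One pass of the **repeat** loop of Settle solves a linear system in at most 2w unknowns, and one quadratic equation per child to find the halting point. It takes O(w³) time apart from recursive calls. Every pass after the first begins with a recursive call or a refresh, to which we charge it. Opening or closing a node also takes O(w³) time.

At termination, we apply the maps L_v downward to recover all multipliers and all vectors T_v, and hence x. This takes O(w²mD²) time. Adding these terms yields the following theorem.

**Theorem 3.** *Given a balanced decomposition of width w for the totally unimodular matrix A, a feasible instance of (1) can be solved exactly and deterministically in O(w³ m log³ m log(mU)) operations, of which O(m log(mU)) are evaluations.*

Now consider a network with m arcs, given with a tree decomposition of width w and O(m) bags. The construction of Bodlaender and Hagerup [1998] turns it into a binary tree decomposition of depth O(log m), in which each bag is the union of at most three of the given bags. We assign each arc to a bag containing both its ends, and we hang the arcs of each bag from it in a balanced binary tree. Every boundary is then contained in a bag. This gives a balanced decomposition of width at most 3w + 3, well within the time bound of Theorem 3.

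For lot sizing with K products, the network has a source, a node for each period, and a node for each product in each period. The arc from the source to a period carries the shared production capacity and any convex cost of total production. Production arcs lead from the period to its K product nodes. Inventory and backorder arcs join consecutive nodes of the same product.

We list these O(nK) arcs by period and build a balanced binary tree on the list. An interval of the list shares only the source and O(K) other nodes with the remaining arcs, so w = O(K). The same holds for any supply chain with K stocking points and O(K) arcs per period, provided that every arc not leaving the source stays within two consecutive periods. Theorem 3 now gives our last result.

**Theorem 4.** *Let demands and capacities be integers, let all capacities be at most U, and let every arc have a real-valued convex cost.*

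*(a) A feasible convex cost flow problem with m arcs, given with a tree decomposition of width w and O(m) bags, can be solved in integers in O(w³ m log³ m log(mU)) operations.*

*(b) A feasible n-period lot sizing problem with K products sharing a production capacity, and with convex production, inventory and backorder costs, can be solved in integers in O(K⁴ n log³(nK) log(nKU)) operations.*

When the lot sizing costs are nondecreasing, U may be taken to be the total demand.

The algorithms extend to any integer matrix A whose subdeterminants are at most Γ in absolute value, provided that we minimize the interpolated function F over real points. In that case, take x* to be an optimal vertex of the feasible part of a unit cell, so that its coordinates have denominators at most Γ. With ε = ε₀/(mUΓ)³, the argument of Section 3 gives $|x_i^*-z_i|<1/(2\Gamma^2)$ at each fixing. Continued fractions then recover $x_i^*$. The first run returns an exact real optimum, using O(m log(mUΓ)) evaluations.

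For networks of unrestricted treewidth, Theorem 1 gives a nearly linear number of evaluations but not nearly linear time. We leave that question open.
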